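\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Differentiability of the Value Function of Semilinear Parabolic Stabilization Problems near the Origin of $L^2(\Omega)$ under Vanishing Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Optimal stabilization of semilinear heat equations under a norm constraint on the controls is investigated on bounded $C^2$ domains of dimension $d\le4$, for nonlinearities of at most $L^2$-critical growth. For controls distributed on a Lipschitz subdomain, the value function is shown to have a Lipschitz continuous gradient on a ball around the origin of $L^2(\Omega)$. The radius and the Lipschitz constant do not depend on the control cost $\alpha\in[0,1]$, and $\alpha=0$ is included. The Hamilton-Jacobi-Bellman equation and the optimal feedback law are derived there. For $d\le3$ this value function is convex near the origin if and only if the nonlinearity has a bounded second derivative. In that case the uniform result extends to all bounded control operators which allow stabilization. Otherwise, on symmetric domains with a stable linear part, it fails for a suitable scalar control.
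\end{abstract}

\section{Introduction.}

Optimal feedback laws are built from the gradient of the value function, and so it matters on which set this gradient exists. Kunisch and Priyasad \cite{KP1} proved local continuous differentiability near the origin of $L^2(\Omega)$ for infinite horizon problems governed by semilinear parabolic equations. Their formulation limits the control effort twice, by a cost $\frac\alpha2\n{u(t)}^2$ and by a constraint $\n{u(t)}\le\eta$. Only the first is a source of coercivity in their analysis. The second order condition is verified for adjoint states which are small compared to $\alpha$, so that the admissible set of initial data shrinks as $\alpha\to0$. We ask whether the constraint can take over the role of the cost: is the value function differentiable on a ball of $L^2(\Omega)$ which does not depend on $\alpha$, and is this still true for $\alpha=0$?

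The answer depends on the actuator. Consider a semilinear heat equation in dimension $d\le4$ whose nonlinearity $f$ grows at most like $|y|^{1+4/d}$. For controls distributed on a Lipschitz subdomain $\omega$ the answer is positive. No second order condition and no information on the switching structure is assumed, and the uncontrolled system may be unstable. For general bounded control operators and $d\le3$ the answer is positive if $f''$ is bounded. If $f''$ is unbounded, the domain is symmetric and the linear part is stable, we construct a scalar control for which it is negative.

Let us describe the two main difficulties. Comparing an optimal state $\bar y$, with adjoint state $p$, to a competitor $\bar y+z$ produces the indefinite term $\int pf''(\bar y)z^2$. If $pf''(\bar y)$ is uniformly small, this term is absorbed by the tracking cost. For initial data in $L^2(\Omega)$ that is in general not the case, and the value function need not be convex on any ball around the origin. The curvature of the constraint set supplies the additional positive term $\eta^{-1}\int\n{p(t)}_{L^2(\omega)}\n{u(t)-\bar u(t)}^2dt$, but its weight may vanish. We show that it suffices nevertheless. Where the weight is small, $p$ is small near $\omega$, and away from $\omega$ the function $z$ solves a homogeneous parabolic equation. The second difficulty concerns the stability of $p$ in the presence of unstable modes. In \cite{KP1} it is obtained from the fact that the constraint is eventually inactive, an argument which is not available for $\alpha=0$. We use the conservation of the Hamiltonian instead.

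Let us compare with earlier work. For $\alpha>0$, local value functions of infinite horizon problems are studied in \cite{BKP,KP1,KP2,CKT}, and optimality conditions under norm constraints in \cite{CK}. For $\alpha=0$, second order conditions formulated in a norm of the state go back to Casas \cite{Cas}; see Casas and Jork \cite{CJ} for infinite horizons and norm constraints. The closest result is due to Dom\'inguez Corella, Jork and Volkwein \cite{DJV}. They treat finite horizon problems with box constraints, $\alpha=0$, $d\le3$, and bounded $f'$, $f''$. Assuming growth conditions at a unique minimizer, they obtain differentiability along the optimal trajectory and, for a subclass of problems, near it. Feedback laws are left open there. Here uniqueness and growth are conclusions. The idea that a small adjoint state implies global optimality is known, see e.g.\ \cite{ADH}, and it underlies our treatment of bounded $f''$. Our counterexample combines the classical variations of Goh \cite{Goh} with a symmetry argument; symmetry also causes the nondifferentiability in a finite dimensional example of \cite{KV}.

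The paper is organized as follows. Section 2 contains the central estimate, which concerns linear equations only. Section 3 specifies the control problem and states the main results. They are proved in Sections 4--6, and Section 7 applies them to the examples of \cite{KP1}. All results concern small initial data and a fixed bound $\eta$. In contrast to \cite{KP1}, the boundary is of class $C^2$ and the principal part is the Laplacian.

\section{A weighted estimate for a pair of linear parabolic equations.}

Throughout, $\Omega\subset\R^d$ with $1\le d\le4$ is open, bounded and connected, with $C^2$ boundary. We set $I=(0,\infty)$, $Q=I\times\Omega$, $Y=L^2(\Omega)$ and $V=H^1_0(\Omega)$. The norm and inner product of $Y$, and later of the control space, are $\n\cdot$ and $(\cdot,\cdot)$. The norm of $L^r(Q)$ is $\n\cdot_r$. Let
\[
q=2+\tfrac4d,\qquad \kappa=q-3,\qquad \nu=\tfrac{d+2}2,\qquad\text{so that}\quad \tfrac1\nu+\tfrac2q=1 .
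\]
The Gagliardo--Nirenberg inequality gives
\begin{equation}\label{GN}
\n\varphi_{L^q(\Omega)}^q\le C\n\varphi^{4/d}\n{\nabla\varphi}^2,\qquad
\n y_q^2\le C\big(\sup_t\n{y(t)}^2+\n{\nabla y}_2^2\big).
\end{equation}
We work with the reflexive space $E=L^2(I;V)\cap L^q(Q)$, its dual $E^*=L^2(I;V^*)+L^{q'}(Q)$, and
\[
W=\{y\in E:\ y_t\in E^*\}.
\]
The space $W(0,T)$ is defined likewise. Elements of $W$ are bounded and continuous with values in $Y$, they tend to $0$ as $t\to\infty$, and integration by parts in time is valid, cf.\ \cite[Theorem II.1.8]{CV}. By the energy estimate and \eqref{GN}, the Dirichlet problem $y_t=\Delta y+r$, $y(0)=y_0$ has a unique solution with $\n y_W\le C(\n{y_0}+\n r_{E^*})$. Similarly $-p_t=\Delta p+r$ has a unique solution in $W$, and $\n p_W\le C\n r_{E^*}$.

Let $O_r(x)$ denote Euclidean balls. We fix a nonempty open set $\omega\subset\Omega$ such that
\begin{equation}\label{dens}
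|\omega\cap O_r(x)|\ge c_\omega r^d\qquad\text{for all }x\in\omega,\ 0<r\le1,
\end{equation}
with some $c_\omega>0$. Every Lipschitz subdomain, including $\Omega$ itself, has this property.

\begin{thm}\label{T:key}
For every $M\ge1$ there exist $\delta_0,C>0$ with the following property. Let $p\in W$, $z\in W(0,T)$ for all $T$, and $v\in L^\infty(I;L^2(\omega))$ satisfy
\[
-p_t=\Delta p+c_1p+g,\qquad z_t=\Delta z+c_2z+\chi_\omega v,
\]
where $|c_1|,|c_2|\le M+k$ and $\n k_\nu+\n g_q+\n p_W\le\delta$ for some $\delta\in(0,\delta_0]$. Set $m(t)=\n{p(t)}_{L^2(\omega)}$. Then for all $G\in L^{q/\kappa}(Q)$, with $q/\kappa=\infty$ if $d=4$,
\[
\int_Q(1+|G|)|p|z^2\le C\delta^{1/2}(1+\n G_{q/\kappa})\Big(\n z_2^2+\int_Im\n v^2_{L^2(\omega)}dt+\n{z(0)}^2\Big).
\]
\end{thm}

\begin{proof}
\underline{Step 1: (A length scale).} On $[0,\infty)\times\Omega$ we use the metric
\[
\operatorname{dist}((t,x),(s,x'))=\max(|t-s|^{1/2},|x-x'|).
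\]
Its open balls $Q_r(X)$ have measure comparable to $r^{d+2}$ for $r\le1$. With $R=\delta^{1/4}\le1$ define
\[
\rho_0(X)=\inf_{s\ge0,\ x'\in\omega}\big\{\operatorname{dist}(X,(s,x'))+m(s)^{1/4}\big\},\qquad \rho=\min(\rho_0,R).
\]
The function $\rho$ is $1$-Lipschitz and
\begin{equation}\label{rhom}
\rho(t,x)^4\le m(t)\qquad\text{for }x\in\omega .
\end{equation}
If $\rho(t,x)=0$, then $m(t)=0$ and $x\in\bar\omega$. By \eqref{dens} and Lebesgue's density theorem $|\bar\omega\setminus\omega|=0$. Hence $p=0$ a.e.\ on $\{\rho=0\}$.

\underline{Step 2: (Growth of $p$).} We claim that
\begin{equation}\label{camp}
\n p_{L^q(Q_{\rho(X)}(X))}\le CR^2\rho(X)^2\qquad\text{whenever }\rho(X)>0 .
\end{equation}
The proof is an iteration of Campanato type. Fix $X=(t,x)$, write $Q_r=Q_r(X)$, and set
\[
[\varphi]_r=\sup_{s\ge0,\ |s-t|<r^2}\n{\varphi(s)}_{L^2(\Omega\cap O_r(x))}+\n\varphi_{L^q(Q_r)} .
\]
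Note that $[\varphi]_r\le Cr^{d/2}\sup_{Q_r}|\varphi|$. Let $\tau\in(0,\frac14)$, and let $r\le R$ satisfy $\tau r>2\rho_0(X)$. Split $p=p_1+p_2$, where $p_2\in W$ solves $-\partial_tp_2=\Delta p_2+\chi_{Q_r}(c_1p+g)$. Since $1/q'=1/\nu+1/q$,
\[
[p_2]_r\le C\n{c_1p+g}_{L^{q'}(Q_r)}\le C(r^2+\delta)[p]_r+Cr^2\delta .
\]
The function $p_1$ solves the backward heat equation in $Q_r$ and vanishes on $\partial\Omega$. After rescaling to $r=1$, its parabolic $C^{7/4}$ norm on $Q_{1/2}$ is bounded by its $L^2(Q_1)$ norm. This follows from the local $W^{2,1}_s$ estimates up to a $C^2$ boundary, with $s$ large, see \cite[Chapter VII]{Lie}. The time $0$ causes no difficulty because the equation runs backward. Thus there is an affine function $P$ of the space variable with $|p_1-P|\le C\tau^{7/4}r^{-d/2}[p_1]_r$ on $Q_{\tau r}$. As $d\ge1$,
\[
[p-P]_{\tau r}\le C\tau^{9/4}[p]_r+C[p_2]_r .
\]
By the choice of $r$ there exist $s\ge0$ and $x'\in\omega$ with $|s-t|<(\tau r)^2$, $|x-x'|<\tau r/2$ and $m(s)\le r^4$. By \eqref{dens}, $\omega$ fills a fixed fraction of $O_{\tau r}(x)$. The set where an affine function is below $\theta$ times its maximum modulus on a ball fills a fraction at most $C\theta$ of that ball. Therefore
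\[
[P]_{\tau r}\le C\n P_{L^2(\omega\cap O_{\tau r}(x))}\le C\big(r^4+[p-P]_{\tau r}\big).
\]
Altogether, with $C_0$ independent of $\tau$,
\[
[p]_{\tau r}\le C_0(\tau^{9/4}+R^2)[p]_r+C_0R^2r^2 .
\]
Fix $\tau$ with $C_0\tau^{1/4}\le\frac14$, and then $\delta_0$ so small that $C_0R^2\le\tau^2/4$. For $r_j=\tau^jR$ and $e_j=[p]_{r_j}/r_j^2$ we obtain $e_{j+1}\le\frac12e_j+CR^2$ as long as $r_{j+1}>2\rho_0(X)$. Moreover $e_0\le C\delta/R^2=CR^2$. If $\rho(X)=R$, this is \eqref{camp}. Otherwise let $j$ be the first index with $r_{j+1}\le2\rho(X)$. Then $e_j\le CR^2$ and $\rho(X)\le r_j\le2\rho(X)/\tau$, and \eqref{camp} follows.

\underline{Step 3: (Covering).} Vitali's lemma provides points $X_j$ with $\rho_j=\rho(X_j)>0$ such that the balls $Q_{\rho_j/20}(X_j)$ are disjoint and the balls $Q^j=Q_{\rho_j/4}(X_j)$ cover $\{\rho>0\}$. On $\tilde Q^j=Q_{\rho_j/2}(X_j)$ we have $\rho_j/2\le\rho\le3\rho_j/2$. Comparing volumes, the $\tilde Q^j$ have bounded overlap.

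Let $\psi$ be a cutoff function which equals $1$ on $Q^j$, vanishes outside $\tilde Q^j$, and satisfies $|\psi_t|+|\nabla\psi|^2\le C\rho_j^{-2}$. We test the equation for $z$ with $\psi^2z$ and use \eqref{GN}. The term $\int k\psi^2z^2\le\delta\n{\psi z}_q^2$ is absorbed if $\delta_0$ is small, and we find
\[
\n z^2_{L^q(Q^j)}\le C\int_{\tilde Q^j}\big(\rho_j^{-2}z^2+\rho_j^2\chi_\omega v^2\big)+C\int_{\{x:\,(0,x)\in\tilde Q^j\}}z(0)^2 .
\]
Since $\kappa+3=q$, H\"older's inequality and \eqref{camp} give
\[
\int_{Q^j}(1+|G|)|p|z^2\le C(1+\n G_{q/\kappa})R^2\rho_j^2\n z^2_{L^q(Q^j)} .
\]
We combine the last two estimates, sum over $j$, and use \eqref{rhom}.
\end{proof}

\section{Optimal stabilization with vanishing control cost.}

\subsection{Problem formulation and assumptions.}

Let $\U$ be a separable Hilbert space, fix $\eta>0$, and let $\alpha\in[0,1]$. A pair $(y,u)$ is \emph{admissible} for $y_0\in Y$ if $u:I\to\U$ is measurable with $\n{u(t)}\le\eta$ a.e., $y\in W(0,T)$ for all $T$, and
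\begin{equation}\label{state}
y_t=\A y+f(y)+Bu,\qquad y(0)=y_0 .
\end{equation}
With $\ell_\alpha(y,u)=\frac12\n y^2+\frac\alpha2\n u^2$ we consider
\begin{equation}\tag{$\mathcal P_\alpha$}
\V_\alpha(y_0)=\inf_{(y,u)\text{ admissible}}J_\alpha(y,u),\qquad J_\alpha(y,u)=\int_I\ell_\alpha(y(t),u(t))\,dt .
\end{equation}
Solutions always mean global minimizers. For $\alpha=0$ the controls need not be square integrable over $I$. We write $B_Y(\delta)$ for the open ball of radius $\delta$ around $0$ in $Y$.

\subsubsection*{Assumptions A.}
\begin{itemize}
\item[\textbf{A1}] $\A=\Delta+a$ with $a\in\R$ and $\mathcal D(\A)=H^2(\Omega)\cap V$.
\item[\textbf{A2}] $B\in\mathcal L(\U,Y)$, and $e^{(\A-BK)t}$ is exponentially stable for some $K\in\mathcal L(Y,\U)$.
\item[\textbf{A3}] $f\in C^2(\R)$, $f(0)=f'(0)=0$, and $|f''(s)|\le C(1+|s|^\kappa)$.
\end{itemize}
These hold from now on. For the uniform results we add \emph{one} of the following conditions.
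\begin{itemize}
\item[\textbf{B1}] $\U=L^2(\omega)$ with $\omega$ as in \eqref{dens}, and $B$ is the extension by zero.
\item[\textbf{B2}] $d\le3$ and $f''$ is bounded.
\end{itemize}
Under (B1) assumption (A2) is automatic. Indeed, eigenfunctions of $\A$ are analytic and cannot vanish on $\omega$, so the finite dimensional unstable part is controllable, cf.\ \cite{Tri}.

For $g\in\U$ we define
\[
\Phi_\alpha(g)=\max_{\n w\le\eta}\big\{-(g,w)-\tfrac\alpha2\n w^2\big\},
\]
and we denote the set of maximizers by $\K_\alpha(g)$. For $\alpha>0$ it consists of the projection of $-g/\alpha$ onto the ball of radius $\eta$. For $\alpha=0$ we have $\Phi_0(g)=\eta\n g$, and $\K_0(g)=\{-\eta g/\n g\}$ unless $g=0$, in which case it is the whole ball.

\subsection{Main Theorems.}

\begin{thm}\label{T1}
Let (A) and either (B1) or (B2) hold. There exist $\delta,L>0$, independent of $\alpha\in[0,1]$, with the following properties.
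\begin{itemize}
\item[(i)] For $y_0\in B_Y(\delta)$ problem $(\mathcal P_\alpha)$ has a solution. The optimal state $\bar y_\alpha(y_0)$ is unique, and so is the optimal control if $\alpha>0$ or $B$ is injective.
\item[(ii)] $\V_\alpha$ is Fr\'echet differentiable on $B_Y(\delta)$, and for $y_0,\hat y_0\in B_Y(\delta)$
\[
\n{\V_\alpha'(\hat y_0)-\V_\alpha'(y_0)}+\n{\bar y_\alpha(\hat y_0)-\bar y_\alpha(y_0)}_2\le L\n{\hat y_0-y_0}.
\]
\item[(iii)] For $0<\alpha\le\frac12$ and $y_0\in B_Y(\delta/2)$,
\[
|\V_\alpha(y_0)-\V_0(y_0)|+\n{\V_\alpha'(y_0)-\V_0'(y_0)}^2+\n{\bar y_\alpha(y_0)-\bar y_0(y_0)}_2^2\le L\alpha\log\tfrac1\alpha .
\]
\end{itemize}
\end{thm}

\begin{thm}\label{T2}
Under the assumptions of Theorem \ref{T1}, every $y\in V\cap B_Y(\delta)$ satisfies $\V_\alpha'(y)\in V$ and
\begin{equation}\label{HJB}
\ip{\A y+f(y)}{\V_\alpha'(y)}_{V^*,V}+\tfrac12\n y^2=\Phi_\alpha(B^*\V_\alpha'(y)).
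\end{equation}
There is $\delta'>0$, independent of $\alpha\in[0,1]$, such that for $y_0\in B_Y(\delta')$ the optimal state remains in $B_Y(\delta)$ and every optimal pair satisfies
\begin{equation}\label{fb}
u(t)\in\K_\alpha\big(B^*\V_\alpha'(y(t))\big)\qquad\text{for a.e. }t .
\end{equation}
Conversely, every solution $y\in W(0,T)$ of \eqref{state}, \eqref{fb} with values in $B_Y(\delta)$ coincides with the optimal state on $[0,T]$.
\end{thm}

Thus the closed loop system has a unique solution also for $\alpha=0$, where the feedback is discontinuous. The next theorem shows that Theorem \ref{T1} is not a consequence of convexity under (B1), and that it is false under (A) alone. By $\mu_1\le\mu_2\le\dots$ we denote the Dirichlet eigenvalues of $-\Delta$.

\begin{thm}\label{T3}
Let $d\le3$, and let (A1) and (A3) hold.
\begin{itemize}
\item[(i)] If $f''$ is bounded and (A2) holds, then all $\V_\alpha$, $\alpha\in[0,1]$, are convex on a common ball $B_Y(\delta)$.
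\item[(ii)] If $f''$ is unbounded and (B1) holds, then no $\V_\alpha$, $\alpha\in[0,1]$, is convex on any ball $B_Y(\delta)$.
\item[(iii)] Let $f''$ be unbounded, let $a<\mu_1$, and let $\Omega$ be invariant under $x_1\mapsto-x_1$. Then there is $b\in Y$ such that the following holds for $\U=\R$ and $Bu=ub$. For every $\delta>0$ there is $\alpha_0>0$ such that each $\V_\alpha$ with $0\le\alpha\le\alpha_0$ fails to be Gateaux differentiable at some point of $B_Y(\delta)$.
\end{itemize}
\end{thm}

\section{Proof of Theorem \ref{T1}.}

No constant in this section depends on $\alpha$. In Subsections 4.1 and 4.2 only assumptions (A) are used. Since $E\subset L^3(Q)\cap L^q(Q)$,
\begin{equation}\label{tri}
\int_Q(1+|y|^\kappa)|\varphi_1\varphi_2\varphi_3|\le C(1+\n y_E^\kappa)\n{\varphi_1}_E\n{\varphi_2}_E\n{\varphi_3}_E .
\end{equation}
Hence $f:E\to E^*$ is continuously differentiable, and $\n{f'(y)}_{\mathcal L(E,E^*)}\le C\n y_E$ for $\n y_E\le1$. The Gagliardo--Nirenberg inequality and the embedding $V\subset L^{16/d}(\Omega)\cap L^4(\Omega)$ yield
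\begin{equation}\label{fest}
\n{f(\varphi)}\le C\n\varphi+C\n\varphi^{4/d}\n{\Delta\varphi},\qquad
\n{f'(\varphi)\psi}\le C(1+\n\varphi_V^{4/d})\n\psi_V .
\end{equation}
We also use that
\begin{equation}\label{lin}
\zeta_t=(\A-BK)\zeta+r\quad\text{has a solution with}\quad\n\zeta_W\le C(\n{\zeta(0)}+\n r_{E^*})
\end{equation}
for all $\zeta(0)\in Y$ and $r\in E^*$. To see this, subtract the solution of the heat equation with the same data. The difference has a source in $L^2(Q)$. It lies in $L^2(Q)$ by (A2), and then in $W$.

\subsection{Well-posedness of problem $(\mathcal P_\alpha)$.}

\begin{lemma}\label{L:reg}
Solutions of \eqref{state} in $W(0,T)$ are unique. There are $r_*\in(0,1]$ and $C$ such that every such solution with $\n{u(t)}\le\eta$ satisfies
\begin{equation}\label{en}
\tfrac{d}{dt}\n y^2+\n{\nabla y}^2\le C\n y\qquad\text{at a.e. $t$ with }\n{y(t)}\le r_* .
\end{equation}
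If $\n{y(t)}\le r_*/2$ for all $t$, then $y\in H^1(t_0,T;Y)\cap L^2(t_0,T;\mathcal D(\A))$ for $t_0>0$, and $\n{y(t)}_V^2\le C(1+1/t)$. If in addition $y_0\in V$, then $t_0=0$ is allowed and $\n{y(t)}_V^2\le C(1+\n{y_0}_V^2)$.
\end{lemma}

\begin{proof}
The difference of two solutions solves a linear equation with a potential in $L^\nu$. On short time intervals this term is absorbed by \eqref{GN}, which gives uniqueness. Testing with $y$ and using \eqref{GN} yields \eqref{en} for small $r_*$. Testing with $-\Delta y$ and using \eqref{fest} yields, after reducing $r_*$,
\begin{equation}\label{en2}
\tfrac d{dt}\n{\nabla y}^2+\n{\Delta y}^2\le C .
\end{equation}
To justify \eqref{en2}, start Galerkin approximations in the eigenbasis at a time $t_0$ with $y(t_0)\in V$. By \eqref{en} their norms stay below $r_*$ on an interval of fixed length. There they satisfy \eqref{en2}, and they converge to $y$ by uniqueness. The bounds in $V$ follow from \eqref{en2} and $\n{\nabla y}^4\le\n{\Delta y}^2$.
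\end{proof}

\begin{lemma}\label{L:ex}
There are $\delta_1,\gamma>0$ such that $(\mathcal P_\alpha)$ has a solution for $y_0\in B_Y(\delta_1)$. Every solution $(\bar y,\bar u)$ satisfies $\sup_t\n{\bar y(t)}\le r_*/2$ and
\begin{equation}\label{apr}
\int_t^\infty\n{\bar y}^2ds\le Ce^{-\gamma t}\n{y_0}^2,\qquad \sup_t\n{\bar y(t)}+\n{\bar y}_E\le C\n{y_0}^{1/2}.
\end{equation}
Moreover $0\le\V_\alpha(y_0)-\V_0(y_0)\le C\alpha\log\frac1\alpha$ for $0<\alpha\le\frac12$.
\end{lemma}

\begin{proof}
For small $y_0$, \eqref{lin} and the contraction principle give a solution of \eqref{state} with $u=-Ky$ and $\n y_W\le C\n{y_0}$. It is admissible, and so $\V_\alpha(y_0)\le C\n{y_0}^2$.

Consider any admissible pair with $J_\alpha\le C\n{y_0}^2$. By \eqref{en}, $\frac d{dt}\n y\le C$ below the level $r_*$. If $\n y$ reaches a level $l\in[2\n{y_0},r_*]$, it therefore spends a time at least $cl$ in $[l/2,l]$, so that $\n y_2^2\ge cl^3$. For small $\delta_1$ this gives $\sup_t\n{y(t)}\le C\n{y_0}^{2/3}$. By \eqref{en} and \eqref{GN} a minimizing sequence is bounded in every $W(0,T)$. By the Aubin--Lions lemma a subsequence of the states converges a.e., and then $f(y_n)$ converges weakly in $L^{q'}((0,T)\times\Omega)$. The weak limit of the pairs is a solution.

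For a solution put $N(t)=\int_t^\infty\ell_\alpha(\bar y,\bar u)\,ds$. Tails of solutions are solutions, so $N(t)=\V_\alpha(\bar y(t))\le C\n{\bar y(t)}^2\le-CN'(t)$. This is the first estimate in \eqref{apr}. It implies $\int_I\n{\bar y}\,dt\le C\n{y_0}$, and the second one follows from \eqref{en} and \eqref{GN}.

Finally, follow a solution of $(\mathcal P_0)$ up to time $T$ and a solution of $(\mathcal P_\alpha)$ afterwards. This gives $\V_\alpha(y_0)\le\V_0(y_0)+\frac12\alpha\eta^2T+C\n{\bar y(T)}^2$. By \eqref{apr} there is $T\le1+\gamma^{-1}\log\frac1\alpha$ with $\n{\bar y(T)}^2\le C\alpha$.
\end{proof}

\subsection{Optimality conditions.}

\begin{lemma}\label{L:ball}
Let $w\in\K_\alpha(g)$ and $\lambda=\max(\alpha,\n g/\eta)$. Then $g=-\lambda w$, and
\begin{align}
(\alpha w+g,\hat w-w)+\tfrac\alpha2\n{\hat w-w}^2&\ge\tfrac\lambda2\n{\hat w-w}^2&&\text{if }\n{\hat w}\le\eta,\label{curv}\\
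\n{\hat g-g}&\le\lambda\n{\hat w-w}+\eta^{-1}|\Phi_\alpha(\hat g)-\Phi_\alpha(g)|&&\text{if }\hat w\in\K_\alpha(\hat g).\label{rad}
\end{align}
\end{lemma}

\begin{proof}
The description of $\K_\alpha$ shows that $g=-\lambda w$, and that $\n w=\eta$ if $\lambda>\alpha$. In the latter case $-2(w,\hat w-w)\ge\n{\hat w-w}^2$, which gives \eqref{curv}. Further, $\Phi_\alpha(g)=\eta^2(\lambda-\alpha)+\frac\alpha2\n w^2$, and both summands are nondecreasing functions of $\n g$. Hence $\eta^2|\hat\lambda-\lambda|\le|\Phi_\alpha(\hat g)-\Phi_\alpha(g)|$. Now use $g-\hat g=\lambda(\hat w-w)+(\hat\lambda-\lambda)\hat w$.
\end{proof}

\begin{lemma}\label{L:det}
If $\pi\in W$ and $\n{B^*\pi(t)}\le k_1(t)+k_2(t)$ for a.e.\ $t>1$, then
\[
\n\pi_W\le C\big(\n{\pi_t+\A\pi}_{E^*}+\n{k_1}_{L^1(1,\infty)}+\n{k_2}_{L^2(1,\infty)}\big).
\]
\end{lemma}

\begin{proof}
For $r\in E^*$ solve $\zeta_t=\A\zeta+Bw+r$, $\zeta(0)=0$, with $w=-\chi_{(1,\infty)}K\zeta$. By \eqref{lin} on $(1,\infty)$, the norms of $\zeta$ in $W$ and of $w$ in $L^2(I;\U)\cap L^\infty(I;\U)$ are at most $C\n r_{E^*}$. The identity $\ip r\pi=-\ip{\pi_t+\A\pi}\zeta-\int_1^\infty(B^*\pi,w)\,dt$ bounds $\n\pi_E$, and consequently also $\n{\pi_t}_{E^*}$.
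\end{proof}

We call $(\bar y,\bar u,p)$ an \emph{optimal triple} if $(\bar y,\bar u)$ solves $(\mathcal P_\alpha)$, $p\in W$, and
\begin{equation}\label{adj}
-p_t=\A p+f'(\bar y)p+\bar y,\qquad \bar u(t)\in\K_\alpha(B^*p(t))\ \text{ a.e.}
\end{equation}
The sign of $p$ is opposite to that in \cite{KP1}. We put $\lambda(t)=\max(\alpha,\n{B^*p(t)}/\eta)$.

\begin{prop}\label{P:adj}
There is $\delta_2\in(0,\delta_1]$ such that an optimal triple exists for all $\alpha\in[0,1]$ and $y_0\in B_Y(\delta_2)$. Every optimal triple satisfies $\n p_W\le C\n{y_0}^{1/2}$.
\end{prop}

\begin{proof}
We begin with the estimate. Let $s=\n{y_0}^{1/2}$ and $P=\n p_W$. From \eqref{state} and \eqref{adj},
\[
\n{\bar y}_2^2+\int_I\lambda\n{\bar u}^2dt=(p(0),y_0)+\ip{f(\bar y)-f'(\bar y)\bar y}p\le Cs^2P .
\]
Since $\n{B^*p}^2=\lambda^2\n{\bar u}^2$ and $\lambda\le C(1+P)$, we get $\n{B^*p}_{L^2(I;\U)}\le Cs(1+P)$. Lemma \ref{L:det} gives $P\le Cs(1+P)$, and hence $P\le Cs$ for small $\delta_2$.

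For existence, first let $\alpha>0$. Then $(\bar y,\bar u)\in W\times L^2(I;\U)$, and we verify the regular point condition in this space, following \cite{KP1}. Given small $(r,z_0)\in E^*\times Y$, use \eqref{lin} and the smallness of $f'(\bar y)$ to solve
\[
\zeta_t=(\A-BK)\zeta+f'(\bar y)\zeta+r+f(\bar y)-f'(\bar y)\bar y,\qquad\zeta(0)=y_0+z_0 .
\]
For small $\delta_2$ the control $w=-K\zeta$ satisfies $\n{w(t)}\le\eta$. The function $z=\zeta-\bar y$ solves $z_t-\A z-f'(\bar y)z-B(w-\bar u)=r$, $z(0)=z_0$. Thus the image of the feasible directions under the linearized constraint contains a neighborhood of $0$. The multiplier theorem of \cite{ZK} provides $p\in E$ satisfying the adjoint equation and $\int_I(\alpha\bar u+B^*p,u-\bar u)\,dt\ge0$ for all feasible $u\in L^2(I;\U)$. The equation shows that $p\in W$, and the inequality is equivalent to the inclusion in \eqref{adj}.

For $\alpha=0$ take a weak limit of optimal triples as $\alpha\to0$. Along a subsequence the states and adjoint states converge a.e.\ and in every $L^2(0,T;Y)$. So the two equations and the variational inequality on $(0,T)$ pass to the limit. The limit pair is optimal because $\V_\alpha(y_0)\to\V_0(y_0)$.
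\end{proof}

\begin{lemma}\label{L:ham}
Every optimal triple with $y_0\in B_Y(\delta_2)$ satisfies $\n{\A p}_{L^2(1,\infty;Y)}\le C$ and
\begin{equation}\label{ham}
\ip{\A\bar y(t)+f(\bar y(t))}{p(t)}_{V^*,V}+\tfrac12\n{\bar y(t)}^2=\Phi_\alpha(B^*p(t))\qquad\text{for all }t>0 .
\end{equation}
If $y_0\in V$, then $p(0)\in V$ and \eqref{ham} also holds at $t=0$.
\end{lemma}

\begin{proof}
Let $t_0>0$, or $t_0=0$ if $y_0\in V$. By Lemma \ref{L:reg} and \eqref{fest}, $f'(\bar y)p\in L^2(t_0,\infty;Y)$, with a uniform bound for $t_0=1$. Maximal regularity gives $p\in H^1(t_0,\infty;Y)\cap L^2(t_0,\infty;\mathcal D(\A))$ and the first claim. Therefore the difference $H(t)$ of the two sides of \eqref{ham} is locally absolutely continuous on $[t_0,\infty)$. For the nonlinear term this follows by differentiating at fixed $x$, since $f(\bar y)p_t$ and $f'(\bar y)p\,\bar y_t$ are integrable on bounded time intervals.

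For a.e.\ $t$ the function $s\mapsto\Phi_\alpha(B^*p(s))+(B^*p(s),\bar u(t))$ is minimal at $s=t$. Thus $\frac d{dt}\Phi_\alpha(B^*p)=-(p_t,B\bar u)$ a.e., and
\[
H'=(p_t,\A\bar y+f(\bar y)+B\bar u)+(\A p+f'(\bar y)p+\bar y,\bar y_t)=0 .
\]
The left hand side of \eqref{ham} is integrable over $I$ and the right hand side tends to $0$. Hence $H=0$.
\end{proof}

\subsection{Quadratic growth and Lipschitz stability.}

Let $(\bar y,\bar u,p)$ be an optimal triple for $y_0$, and let $(y,u)$ be admissible for $y_0+h$. Put $z=y-\bar y$ and $v=u-\bar u$. Differentiating $(p,z)$ gives
\begin{multline}\label{id}
\int_0^T\big(\ell_\alpha(y,u)-\ell_\alpha(\bar y,\bar u)\big)dt+(p(T),z(T))-(p(0),h)\\
=\int_0^T\Big(\tfrac12\n z^2+\tfrac\alpha2\n v^2+(\alpha\bar u+B^*p,v)+\ip{f(y)-f(\bar y)-f'(\bar y)z}{p}\Big)dt .
\end{multline}
Only the state and adjoint equations enter this identity. We set
\[
D^2=\n z_2^2+\int_I\lambda\n v^2dt .
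\]
Further let $G=1+|y|^\kappa+|\bar y|^\kappa$ under (B1), and $G=1$ under (B2). In both cases $|f''|\le CG$ between $\bar y$ and $y$.

\begin{prop}\label{P:gr}
Assume (B1) or (B2). There is $\delta\in(0,\delta_2]$ with the following property. If $y_0,y_0+h\in B_Y(\delta)$, and $(y,u)$ solves $(\mathcal P_{\alpha'})$ for some $\alpha'\in[\alpha,1]$, then $D<\infty$ and
\begin{gather}
\int_QG|p|z^2\le D^2+\n h^2,\label{rem}\\
J_\alpha(y,u)-\V_\alpha(y_0)-(p(0),h)\ge\tfrac14D^2-\n h^2.\label{gr}
\end{gather}
Under (B2) the terms $\n h^2$ can be omitted.
\end{prop}

\begin{proof}
Let $T\to\infty$ in \eqref{id}, recalling that $p(T)\to0$ and that $z$ is bounded in $Y$. By \eqref{curv},
\[
J_\alpha(y,u)-\V_\alpha(y_0)-(p(0),h)\ge\tfrac12D^2-C\int_QG|p|z^2 .
\]
The integral is finite by \eqref{tri}, and hence so is $D$. It suffices to show that
\begin{equation}\label{small}
\int_QG|p|z^2\le\eps(\delta)(D^2+\n h^2),\qquad\text{where }\eps(\delta)\to0\text{ as }\delta\to0 .
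\end{equation}
Under (B1) we apply Theorem \ref{T:key} with
\[
c_1=a+f'(\bar y),\quad c_2=a+\int_0^1f'(\bar y+\theta z)\,d\theta,\quad g=\bar y,\quad k=C(|y|+|\bar y|)^{4/d}.
\]
Since $4\nu/d=q$, the required smallness follows from \eqref{apr} and Proposition \ref{P:adj}. As $m\le\eta\lambda$, we obtain \eqref{small}.

Under (B2) we have $|f'(\bar y)|\le C|\bar y|$ and
\[
p(t)=\int_t^\infty e^{(s-t)\Delta}\big(ap+f'(\bar y)p+\bar y\big)(s)\,ds .
\]
If $p\in L^\infty(I;L^r(\Omega))$ with $r\ge2$, the source is bounded in $L^{\tilde r}(\Omega)$, where $1/\tilde r=1/2+1/r$. Since $\frac d2\cdot\frac58<1$, the smoothing estimates for the heat semigroup lower $1/r$ by $1/8$. Four such steps, starting from $r=2$, give $\n p_\infty\le C\delta^{1/2}$. This implies \eqref{small} without the term $\n h^2$.
\end{proof}

\begin{prop}\label{P:lip}
After reducing $\delta$, any two optimal triples $(\bar y,\bar u,p)$ and $(y,u,\hat p)$ for the same $\alpha$, with initial data $y_0,y_0+h\in B_Y(\delta)$, satisfy $D+\n{\hat p-p}_W\le C\n h$.
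\end{prop}

\begin{proof}
The difference $\pi=\hat p-p$ solves
\[
-\pi_t-\A\pi=f'(y)\pi+(f'(y)-f'(\bar y))p+z .
\]
For $\varphi\in E$, \eqref{rem} and \eqref{tri} give
\[
\int_Q|(f'(y)-f'(\bar y))p\varphi|\le C\Big(\int_QG|p|z^2\Big)^{1/2}\Big(\int_QG|p|\varphi^2\Big)^{1/2}\le C(D+\n h)\n\varphi_E .
\]
Hence $\n{\pi_t+\A\pi}_{E^*}\le C\delta^{1/2}\n\pi_W+C(D+\n h)$.

By \eqref{rad} we have $\n{B^*\pi}\le k_1+k_2$ with
\[
k_1=\eta^{-1}|\Phi_\alpha(B^*\hat p)-\Phi_\alpha(B^*p)|,\qquad k_2=\lambda\n v .
\]
Since $\lambda\le C$, we have $\n{k_2}_{L^2(I)}\le CD$. To estimate $k_1$ we subtract the identities \eqref{ham} for the two triples. For $t>1$ both states are bounded in $V$, and so by \eqref{fest}
\[
\eta k_1\le|\ip{\A y+f(y)}{\pi}_{V^*,V}|+\big(\n{\A p}+C\n p_V+\n y+\n{\bar y}\big)\n z .
\]
Consequently $\n{k_1}_{L^1(1,\infty)}\le C\delta^{1/2}\n\pi_W+CD$. For small $\delta$, Lemma \ref{L:det} now yields
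\[
\n\pi_W\le C(D+\n h).
\]
Adding \eqref{gr} to the same inequality with the two triples interchanged, we find
\[
\tfrac14D^2\le(\pi(0),h)+2\n h^2\le C(D+\n h)\n h .
\]
The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Inequality \eqref{gr} with $h=0$ shows that every solution has $D=0$. It therefore has the state $\bar y$ and satisfies $Bu=B\bar u$. If $\alpha>0$, then $\lambda>0$ and $u=\bar u$. This proves (i).

By \eqref{gr}, its interchanged version, and Proposition \ref{P:lip},
\[
-\n h^2\le\V_\alpha(y_0+h)-\V_\alpha(y_0)-(p(0),h)\le(\pi(0),h)+\n h^2\le C\n h^2 .
\]
Thus $\V_\alpha'(y_0)=p(0)$ for every optimal triple, and (ii) follows from Proposition \ref{P:lip}.

For (iii), let $e=\V_\alpha-\V_0$ and $\beta=C\alpha\log\frac1\alpha$, so that $0\le e\le\beta$ by Lemma \ref{L:ex}. Apply \eqref{gr} to an optimal triple of $(\mathcal P_0)$ and a solution of $(\mathcal P_\alpha)$. It gives $\frac14\n{\bar y_\alpha(y_0)-\bar y_0(y_0)}_2^2\le\beta$. Since $e'$ is $2L$-Lipschitz, $\n{e'(y_0)}\le\beta/s+Ls$ for $0<s<\delta/2$. We choose $s$ to be a small multiple of $\beta^{1/2}$ and enlarge $L$.
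\end{proof}

\begin{rmk}\label{R:pos}
For fixed $\alpha>0$, conditions (B1) and (B2) can be dropped if $\delta$ may depend on $\alpha$. Indeed $\lambda\ge\alpha$, and the energy estimate gives $\n z_E^2\le C(\alpha^{-1}D^2+\n h^2)$. So \eqref{small} follows from \eqref{tri}, with $\eps(\delta)=C\delta^{1/2}/\alpha$. Theorem \ref{T3}(iii) shows that some dependence on $\alpha$ is then unavoidable.
\end{rmk}

\section{Proof of Theorem \ref{T2}: The HJB equation and the feedback law.}

Equation \eqref{HJB} is \eqref{ham} at $t=0$, because $p(0)=\V_\alpha'(y_0)$. By \eqref{apr} we can choose $\delta'$ such that optimal states starting in $B_Y(\delta')$ remain in $B_Y(\delta)$. Time shifts of optimal triples are optimal triples. Hence $p(t)=\V_\alpha'(\bar y(t))$, and \eqref{adj} becomes \eqref{fb}. The control can be nonunique only for $\alpha=0$, and then, for $\n u\le\eta$, the relation $u\in\K_0(B^*p)$ depends on $Bu$ alone. Thus \eqref{fb} holds for all optimal pairs.

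Conversely, let $(y,u)$ solve \eqref{state}, \eqref{fb} on $[0,T]$ with $y(t)\in B_Y(\delta)$. We may assume that $\delta\le r_*/2$. By Lemma \ref{L:reg} the chain rule applies for $t>0$, and \eqref{HJB} and \eqref{fb} give
\[
\tfrac d{dt}\V_\alpha(y)=\Phi_\alpha(B^*\V_\alpha'(y))-\tfrac12\n y^2+(B^*\V_\alpha'(y),u)=-\ell_\alpha(y,u).
\]
Continuing $(y,u)$ by a solution of $(\mathcal P_\alpha)$ for $y(T)$ thus produces a solution for $y_0$. By Theorem \ref{T1}(i), $y$ is the optimal state on $[0,T]$. \qed

\section{Proof of Theorem \ref{T3}.}

Part (i) follows from \eqref{gr} without the term $\n h^2$. For the rest of this section $d\le3$ and $f''$ is unbounded. We fix $\sigma\in\{1,-1\}$ such that $-\sigma f''$ is unbounded from above. Both remaining parts rest on making the function
\[
S=1+pf''(\bar y)
\]
negative at $t=0$ by a modification of $y_0$ on a small set.

\begin{lemma}\label{L:bd}
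Let $(\bar y,\bar u,p)$ be an optimal triple with $y_0\in C_c^\infty(\Omega)\cap B_Y(\delta_2)$. Then $\bar y$ and $p$ are bounded and continuous on $\bar Q$. The norm of $p(0)$ in $C^{1/4}(\bar\Omega)$ is bounded in terms of $\n{y_0}_{L^\infty(\Omega)}$.
\end{lemma}

\begin{proof}
The norm of $e^{t\Delta}:Y\to C^{1/4}(\bar\Omega)$ is integrable over $I$, since $d\le3$. The contraction principle gives a bounded continuous solution of \eqref{state} on an interval $[0,t_0]$. Its length and the bound depend only on $\n{y_0}_{L^\infty(\Omega)}$, and by uniqueness this solution is $\bar y$. For $t\ge t_0$ the source $a\bar y+f(\bar y)+B\bar u$ is bounded in $Y$, by Lemma \ref{L:reg} and the second inequality in \eqref{fest}. So Duhamel's formula gives the assertion for $\bar y$. Then the source in the adjoint equation is bounded in $Y$, and the assertion for $p$ follows in the same way.
\end{proof}

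We use the following consequence. Suppose that $y_0\mapsto p(0)$ is continuous in $Y$ near the origin. Let $y^0\in C_c^\infty(\Omega)$ be small in $Y$, let $s\in\R$, and let $\psi\in C^\infty_c(\Omega)$ take values in $[0,1]$. As the measure of $\operatorname{supp}\psi$ tends to $0$, the data
\begin{equation}\label{mod}
y_0=y^0+(s-y^0)\psi
\end{equation}
converge to $y^0$ in $Y$ and stay bounded in $L^\infty(\Omega)$. By Lemma \ref{L:bd} the corresponding functions $p(0)$ converge \emph{uniformly} on $\bar\Omega$.

\subsection{Failure of convexity.}

Assume (B1) and fix $\alpha$. Let $0\ne\phi\in C_c^\infty(\Omega)$ be nonnegative and arbitrarily small in $Y$. Since $\V_\alpha(\sigma\phi)>0=\V_\alpha(0)$, there is $\theta\in(0,1)$ with $(\V_\alpha'(y^0),\sigma\phi)>0$ for $y^0=\theta\sigma\phi$. So $\sigma\V'_\alpha(y^0)$ is positive at some point $x_0\in\Omega$. Choose $s$ with $-\sigma f''(s)$ large, and then use \eqref{mod} with $\psi=1$ near $x_0$. We obtain arbitrarily small $y_0\in C_c^\infty(\Omega)$ with $S(0,x_0)<0$. Fix such a $y_0$, and $\varphi\in C_c^\infty(\Omega)$ with $\int_\Omega S(0)\varphi^2<0$.

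Let $c=a+f'(\bar y)$, and let $z_N$ solve $z_t=\Delta z+cz$ on $(0,1)$ with initial value $h_N=N\varphi\cos(Nx_1)$. The function $\zeta_N=e^{-N^2t}h_N$ satisfies
\[
(\partial_t-\Delta-c)\zeta_N=Ne^{-N^2t}\big[2N\partial_1\varphi\sin(Nx_1)-(\Delta\varphi+c\varphi)\cos(Nx_1)\big].
\]
The bracket is bounded in $V^*$, so the right hand side tends weakly to $0$ in $L^2(0,1;V^*)$ as $N\to\infty$. By compactness $z_N-\zeta_N\to0$ in $L^2(0,1;Y)$. Hence, along a subsequence and for some $T\in(0,1)$,
\begin{equation}\label{hf}
z_N(T)\to0\ \text{ in }Y,\qquad\int_0^T\!\!\int_\Omega Sz_N^2\to\frac14\int_\Omega S(0)\varphi^2<0 .
\end{equation}
Let $y_\eps$ be the state on $[0,T]$ for the control $\bar u$ and the datum $y_0+\eps h_N$. By the implicit function theorem it exists for small $\eps$, and $(y_\eps-\bar y)/\eps\to z_N$ uniformly. We have
\[
\V_\alpha(y_0+\eps h_N)\le\int_0^T\ell_\alpha(y_\eps,\bar u)\,dt+\V_\alpha(y_\eps(T)).
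\]
We expand the last term around $\bar y(T)$, using Theorem \ref{T1}(ii) and $\V_\alpha'(\bar y(T))=p(T)$. Together with \eqref{id} this yields
\[
\V_\alpha(y_0+\eps h_N)-\V_\alpha(y_0)-\eps(\V_\alpha'(y_0),h_N)\le\frac{\eps^2}2\Big(\int_0^T\!\!\int_\Omega Sz_N^2+L\n{z_N(T)}^2\Big)+o(\eps^2).
\]
By \eqref{hf} the right hand side is negative for large $N$ and small $\eps\neq0$. This excludes convexity and proves (ii).

\subsection{Failure of differentiability.}

Let the assumptions of (iii) hold. Even and odd refer to the variable $x_1$.

\underline{Step 1: (Construction of $b$).} Since $\A$ is stable, (A2) holds with $K=0$ for every $B$. For small $y_0$ let $y\in W$ be the \emph{uncontrolled} state, and let $p\in W$ solve the adjoint equation along $y$. They exist and depend continuously on $y_0$ by the contraction principle, and they are even if $y_0$ is even. Lemma \ref{L:bd} applies to them with $B=0$.

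Fix disjoint balls $O_n$ with closures in $\Omega\cap\{x_1>0\}$, and an even nonnegative $\phi\in C_c^\infty(\Omega)\setminus\{0\}$. Consider $y^0=\sigma\phi/n$ for large $n$. Testing the two equations with negative parts shows that $\sigma y\ge0$ and $\sigma p\ge0$. By the strong maximum principle $\sigma p(0)\ge2\theta_n$ on $O_n$ for some $\theta_n>0$. Moreover $|p(0)|\le C$ uniformly in $n$.

Choose $s_n$ with $-\sigma f''(s_n)\ge n^3/\theta_n$. Apply \eqref{mod} with an even $\psi$ supported in $O_n$ and its mirror image, and equal to $1$ on some open set. We obtain even data $y_0^n\in C_c^\infty(\Omega)$, tending to $0$ in $Y$, whose adjoint states satisfy $\sigma p(0)\ge\theta_n$ on $O_n$ and $|p(0)|\le C+1$. Let $b_n$ be odd, with $\n{b_n}=1$ and support in $\{\psi=1\}$, and put $b=\sum_nb_n/n$.

On the support of $b_n$ we have $y_0^n=s_n$. On the supports of the other $b_j$ we have $y_0^n=\sigma\phi/n$. Thus $S=1+pf''(y)$, formed with the datum $y_0^n$, satisfies
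\[
\int_\Omega S(0)b^2\le C-n .
\]
Given $\delta$, we fix $n$ so large that this integral is negative and the uncontrolled state $y$ for $y_0=y_0^n$ stays in $B_Y(\delta)$. By decreasing $\delta$ we may assume that all smallness conditions used below hold there.

\underline{Step 2: (The control $0$ is not optimal).} By parity $B^*p=(b,p)=0$. Let $w\in C_c^\infty(0,1)$ have $L^2$ norm $1$, and set $w_\tau(t)=\tau^{-1/2}w(t/\tau)$. The control $\eps w_\tau'$ is admissible for small $\eps$, and its state $y_\eps\in W$ is a $C^1$ function of $\eps$. By \eqref{id}, \eqref{tri} and dominated convergence,
\[
J_0(y_\eps,\eps w_\tau')-J_0(y,0)=\frac{\eps^2}2\int_QSz_\tau^2+o(\eps^2),
\]
where $z_\tau$ solves $z_t=\Delta z+cz+bw_\tau'$, $z(0)=0$, with $c=a+f'(y)$.

We claim that $\n{z_\tau-w_\tau b}_2\to0$ as $\tau\to0$. Let $z_\tau^0$ be the solution for $c=0$, and let $\beta_j$ be the coefficients of $b$ in the Dirichlet eigenbasis. The $j$-th coefficient of $z^0_\tau-w_\tau b$ is the convolution $-\beta_j(\mu_je^{-\mu_jt})*w_\tau$. By Young's inequality its $L^2(I)$ norm is at most $|\beta_j|\min(1,\sqrt{\mu_j\tau})$. Hence $\n{z_\tau^0-w_\tau b}_2\to0$. Next,
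\[
(\partial_t-\A-f'(y))(z_\tau-z^0_\tau)=c(z_\tau^0-w_\tau b)+cw_\tau b .
\]
The right hand side tends to $0$ in $L^2(I;Y)+L^1(I;Y)$. As $\A$ is stable and $f'(y)$ is small in $\mathcal L(E,E^*)$, the claim follows.

Since $S$ is bounded and continuous, $\int_QSz_\tau^2\to\int_\Omega S(0)b^2<0$. So some admissible control with compact support has a smaller cost $J_0$ than the control $0$. Consequently there is $\alpha_0>0$ with
\begin{equation}\label{notopt}
\V_\alpha(y_0)<\tfrac12\n y_2^2\qquad\text{for }0\le\alpha\le\alpha_0 .
\end{equation}

\underline{Step 3: (Differentiability contradicts \eqref{notopt}).} The function $\V_\alpha$ is Lipschitz continuous near $0$. Indeed, keep an optimal control and change the datum by $h$. Since $\A$ is stable, the contraction principle shows that the state changes by at most $C\n h$ in $W$.

Suppose that $\alpha\le\alpha_0$ and that $\V_\alpha$ is Gateaux differentiable at $y(t)$ for all $t>0$. By Lipschitz continuity the difference quotients then converge uniformly on compact sets of directions. The reflection in $x_1$, combined with $u\mapsto-u$, leaves $\V_\alpha$ invariant. Therefore $(\V_\alpha'(y(t)),b)=0$.

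Let $t>0$ be a point where $y$ is differentiable in $Y$, and let $(\tilde y,\tilde u)$ solve $(\mathcal P_\alpha)$ for the datum $y(t)\in V$. Both $\tilde y$ and $y$ are bounded in $V$. By \eqref{fest} and the energy estimate, $z=\tilde y-y(t+\cdot)$ satisfies $\int_0^\tau\n z_V^2ds\le C\tau^2$ for small $\tau$. Duhamel's formula and \eqref{fest} then give
\[
\tilde y(\tau)=y(t)+\tau y_t(t)+b\int_0^\tau\tilde u\,ds+o(\tau).
\]
We insert this into $\V_\alpha(y(t))-\V_\alpha(\tilde y(\tau))\ge\frac12\int_0^\tau\n{\tilde y}^2ds$, divide by $\tau$, and let $\tau\to0$. The result is
\[
-\tfrac d{dt}\V_\alpha(y(t))=-(\V_\alpha'(y(t)),y_t(t))\ge\tfrac12\n{y(t)}^2 .
\]
By Lemma \ref{L:reg} this holds for a.e.\ $t$, and $t\mapsto\V_\alpha(y(t))$ is locally absolutely continuous. Integration gives $\V_\alpha(y_0)\ge\frac12\n y_2^2$, contrary to \eqref{notopt}. This proves (iii). \qed

\section{Some Applications.}

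\subsection{Fisher's equation.}

For $y_t=\Delta y+y(1-y)+Bu$ we have $a=1$ and $f(s)=-s^2$, and (A3) holds for $d\le4$. Under (B1), Theorems \ref{T1} and \ref{T2} apply in all these dimensions. In particular $\V_0$ is a $C^{1,1}$ solution of
\[
\ip{\Delta y+y-y^2}{\V_0'(y)}_{V^*,V}+\tfrac12\n y^2=\eta\n{\V_0'(y)}_{L^2(\omega)},\qquad y\in V\cap B_Y(\delta).
\]
For $d\le3$ both theorems apply to every $B$ satisfying (A2), and the value functions are convex near the origin. We make no claim on convexity, or on general $B$, for $d=4$.

\subsection{Nonlinearities with bounded second derivative.}

The same conclusions hold for every $f\in C^2(\R)$ with $f(0)=f'(0)=0$ and bounded $f''$. On the infinite horizon, \cite[Section 6.2]{KP1} covers such nonlinearities for $d\le2$, with $\alpha>0$ and additional Lipschitz conditions. Under (B1) the dimensions $d=3$ and $d=4$ are now included, together with $\alpha=0$.

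\subsection{Cubic nonlinearities.}

For $f(s)=\pm s^3$ assumption (A3) holds if $d\le2$. This covers the Schl\"ogl model in one dimension considered in \cite{KP1}, and the planar Allen--Cahn equation, with initial data merely in $L^2(\Omega)$. Here the actuator is decisive. Consider
\[
y_t=y_{xx}+y^3+Bu\qquad\text{on }\Omega=(-1,1).
\]
If the control is distributed on any subinterval, then all $\V_\alpha$, $0\le\alpha\le1$, are $C^{1,1}$ on a common ball, although none of them is convex near the origin. For the scalar control of Theorem \ref{T3}(iii), the radius of differentiability is positive for each $\alpha>0$ by Remark \ref{R:pos}. It tends to $0$ with $\alpha$, and it equals $0$ for $\alpha=0$.

\begin{thebibliography}{99}
\bibitem{ADH} A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for semilinear optimal control problems, Comput. Optim. Appl. 65 (2016), 261--288.
\bibitem{BKP} T. Breiten, K. Kunisch, L. Pfeiffer, Feedback stabilization of the two-dimensional Navier--Stokes equations by value function approximation, Appl. Math. Optim. 80 (2019), 599--641.
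\bibitem{Cas} E. Casas, Second order analysis for bang-bang control problems of PDEs, SIAM J. Control Optim. 50 (2012), 2355--2372.
\bibitem{CJ} E. Casas, N. Jork, Second-order conditions for infinite-horizon semilinear parabolic control problems without Tikhonov regularization, arXiv:2603.18745.
\bibitem{CK} E. Casas, K. Kunisch, Infinite horizon optimal control for a general class of semilinear parabolic equations, Appl. Math. Optim. 88 (2023).
\bibitem{CKT} E. Casas, K. Kunisch, F. Tr\"oltzsch, On the value function for optimal control of semilinear parabolic equations, preprint.
\bibitem{CV} V. V. Chepyzhov, M. I. Vishik, Attractors for Equations of Mathematical Physics, Amer. Math. Soc., 2002.
\bibitem{DJV} A. Dom\'inguez Corella, N. Jork, S. Volkwein, Differentiability of the value function in control-constrained parabolic problems, arXiv:2412.20310.
\bibitem{Goh} B. S. Goh, Necessary conditions for singular extremals involving multiple control variables, SIAM J. Control 4 (1966), 716--731.
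\bibitem{KP1} K. Kunisch, B. Priyasad, Continuous differentiability of the value function of semilinear parabolic infinite time horizon optimal control problems on $L^2(\Omega)$ under control constraints, arXiv:2108.12888.
\bibitem{KP2} K. Kunisch, B. Priyasad, Differentiability of the value function on $H^1(\Omega)$ of semilinear parabolic infinite time horizon optimal control problems under control constraints, arXiv:2311.15374.
\bibitem{KV} K. Kunisch, D. V\'asquez-Varas, Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions, arXiv:2312.11981.
\bibitem{Lie} G. M. Lieberman, Second Order Parabolic Differential Equations, World Scientific, 1996.
\bibitem{Tri} R. Triggiani, On the stabilizability problem in Banach space, J. Math. Anal. Appl. 52 (1975), 383--403.
\bibitem{ZK} J. Zowe, S. Kurcyusz, Regularity and stability for the mathematical programming problem in Banach spaces, Appl. Math. Optim. 5 (1979), 49--62.
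\end{thebibliography}
\end{document}
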